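\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\renewcommand{\vec}[1]{\bm{#1}}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Half-Space Proof for Communication Consistent Decomposition of Signal Temporal Logic Tasks over Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marchesini, Liu, Lindemann and Dimarogonas showed how a Signal Temporal Logic (STL) task between two agents that cannot communicate may be replaced by tasks along a communication path, with parameters chosen by a convex program. In their setting the communication graph is a tree, and the global task is a conjunction of always and eventually tasks with polytopic truth sets. The global task is free of five listed types of conflict, and its tasks on communication links can be met within range. Their main theorem states that, once the program is solved, the new global task is communication consistent, has none of the five conflicts, and implies the original one. This note gives a shorter proof, valid at every feasible point of the program. The implication follows by adding half-space inequalities along the path and testing each row at one vertex. Consistency follows by exhibiting one point. The only outside fact needed is that a linear function on a polytope is maximized at a vertex.
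\end{abstract}

\section{Introduction}
Signal Temporal Logic (STL) \cite{maler} can express timed formation requirements for a multi-agent system. A feedback controller for such a requirement needs the states of the agents involved, and these may be too far apart to communicate. Marchesini \emph{et al.} \cite{source} address this by splitting each affected task into tasks over the links of a communication tree. The truth sets of the new tasks are scaled and shifted copies of the original polytope, and a convex program selects the scales and shifts. Their main result \cite[Thm.~1]{source} certifies the outcome. This note simplifies its proof; the construction and the theorem are theirs.

The proof in \cite{source} rests on a calculus of polytopes. It passes from half-spaces to convex hulls, finds the vertices of scaled copies, computes their Minkowski sum and its vertices, and derives a criterion for inclusion (Props.~1--4 there). Robust semantics turn the inclusion into an implication between tasks (Lemma~1 there). A projection and Jensen's inequality give communication consistency (Prop.~9 there). These steps can be avoided. All tasks along one path have the same constraint matrix, so their inequalities can simply be added, and the set of possible sums never has to be identified.

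Earlier decompositions into boxes, by Charitidou and Dimarogonas \cite{charitidou} and by Marchesini \emph{et al.} \cite{acc}, allow concave predicates and also argue through convex combinations of vertices. Fixing a common time for the pieces of an eventually task already appears in \cite{charitidou}. More recent work uses observers to handle missing links \cite{zaccherini}, or contracts to decompose specifications \cite{kanno}, and so concerns different constructions. We know of no proof of the theorem other than its authors'. Our tools are standard. Adding inequalities with a common matrix is how Barot and Taylor bound an aggregate of electric loads \cite[Prop.~1]{barot}, and they also tighten rows by maximizing over a polytope. Testing one direction at a time is the classical support function method \cite[Sec.~13]{rockafellar}. The contributions are the following.

i) A self-contained proof of \cite[Thm.~1]{source}, in the setting of that paper (Assumptions~\ref{as:tree}--\ref{as:free} below), in which one two-line inequality replaces the polytope calculus. The argument for the absence of conflicts is that of \cite[Props.~6--8]{source}, merged into one step.

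ii) Two by-products in the same setting: an error bound when the decentralized solver is stopped early, and an equivalent shared constraint with one row per half-space.

Sections~\ref{sec:prelim}--\ref{sec:conflicts} recall the setting. Section~\ref{sec:decomp} introduces the three constraints and proves what each guarantees, and Section~\ref{sec:opt} assembles the theorem. Section~\ref{sec:example} shows its limits on an example, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
Inequalities between vectors are read row by row, $\vec{z}[p]$ is entry $p$ of $\vec{z}$, and $\vec{1}$ is a vector of ones. Agent $i\in\mathcal{V}=\{1,\dots,N\}$ has state signal $\vec{x}_i:\mathbb{R}_+\to\mathbb{R}^n$ and position $S\vec{x}_i$, for a fixed matrix $S$. Relative states are $\vec{e}_{ij}=\vec{x}_j-\vec{x}_i$. The results hold for arbitrary signals, so no dynamics are specified.

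\subsection{Polytopes and one inequality}
Write
\[
\mathcal{P}(A,\vec{c},\vec{z})=\{\vec{e}\in\mathbb{R}^n \mid A(\vec{e}-\vec{c})\le\vec{z}\},
\]
and call this set a \emph{polytope} if it is nonempty and bounded. We use one textbook fact: a polytope has a finite nonempty set of vertices, and every linear function attains its maximum over the polytope at one of them \cite[Ch.~2]{bertsimas}.

\begin{proposition}\label{prop:vertex}
Let $\mathcal{P}(A,\vec{0},\vec{z})$ be a polytope with vertex set $V$, and let $A\vec{y}\le\alpha\vec{z}$ with $\alpha\ge0$. For every $\vec{w}\in\mathbb{R}^n$ there is $\vec{v}\in V$ with $\vec{w}^T\vec{y}\le\alpha\,\vec{w}^T\vec{v}$.
\end{proposition}
\begin{proof}
Take a vertex $\vec{v}$ maximizing $\vec{w}^T(\cdot)$ over the polytope. Since $A(\vec{v}+\vec{y})\le(1+\alpha)\vec{z}$, the point $(\vec{v}+\vec{y})/(1+\alpha)$ lies in the polytope. Hence $\vec{w}^T(\vec{v}+\vec{y})\le(1+\alpha)\vec{w}^T\vec{v}$.
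\end{proof}
Zero scale, redundant rows and polytopes with empty interior need no separate treatment.

\subsection{Signal Temporal Logic}
A \emph{collaborative task} on a pair $(i,j)$, $i\ne j$, has the form
\[
G_{I}(\vec{e}_{ij}\in\mathcal{B})\quad\text{or}\quad F_{I}(\vec{e}_{ij}\in\mathcal{B}),
\]
where $I=[a,b]\subset\mathbb{R}_+$. As in \cite{source}, the \emph{truth set} $\mathcal{B}$ is identified with a polytope. A signal satisfies the \emph{always} task $G_I$ if $\vec{e}_{ij}(t)\in\mathcal{B}$ for all $t\in I$, and the \emph{eventually} task $F_I$ if this holds for some $t\in I$. \emph{Independent tasks} are defined in the same way with $\vec{x}_i$ in place of $\vec{e}_{ij}$. A \emph{global task} $\psi$ is a finite conjunction of tasks of these kinds, and $\vec{x}\models\psi$ means that $\vec{x}$ satisfies them all.

A task on $(i,j)$ with truth set $\mathcal{B}$ is also a task on $(j,i)$ with truth set $-\mathcal{B}$. Whenever truth sets on one pair are intersected, they are first written in a common orientation.

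\subsection{Communication and task graphs}
The communication graph $\mathcal{G}_c=(\mathcal{V},\mathcal{E}_c)$ is fixed and undirected, and $r_c>0$ is the communication range. The task graph $\mathcal{G}_\psi$ joins two agents when $\psi$ has a collaborative task on them. Self-loops play no role, and cycles have at least three vertices.

\begin{definition}\label{def:consistent}
A collaborative task on $(i,j)$ is \emph{communication consistent} if $(i,j)\in\mathcal{E}_c$ and its truth set contains a point $\vec{e}$ with $\|S\vec{e}\|\le r_c$. A task graph is communication consistent if all its collaborative tasks are.
\end{definition}

\begin{assumption}\label{as:tree}
$\mathcal{G}_c$ is a tree.
\end{assumption}

\section{Problem Formulation}\label{sec:problem}
Let $\varphi^k$, $k\in\mathcal{K}$, be the collaborative tasks of $\psi$ on pairs outside $\mathcal{E}_c$. Each conjunct has its own index, so a pair may carry several. Task $\varphi^k$ has interval $I_k$ and truth set $\mathcal{P}(A_k,\vec{c}_k,\vec{z}_k)$, and $V_k$ denotes the vertex set of $\mathcal{P}(A_k,\vec{0},\vec{z}_k)$. If $\varphi^k$ is on $(i,j)$, let $\pi_k$ be the set of edges of the tree path from $i$ to $j$, oriented along the path. Then
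\begin{equation}\label{eq:telescope}
\vec{e}_{ij}=\sum_{(r,s)\in\pi_k}\vec{e}_{rs}.
\end{equation}
Let $\mathcal{E}_\pi$ be the set of tree edges used by some $\pi_k$. All other tasks of $\psi$ are \emph{retained} without change.

\begin{assumption}\label{as:retained}
The retained collaborative tasks are communication consistent.
\end{assumption}
This is a standing convention of \cite[Secs.~III and V-B]{source}, though it is not numbered there. It is necessary for the new task graph to be consistent, since these tasks are never modified.

\begin{problem}\label{prob}
Replace each $\varphi^k$ by tasks on the edges of $\pi_k$, so that the resulting global task $\bar\psi$ has a communication consistent task graph and implies $\psi$.
\end{problem}

\section{Conflicting conjunctions over task graphs}\label{sec:conflicts}
The replacement should also avoid the five obstructions to satisfiability found in \cite[Facts~1--5]{source}. Only their definitions are needed here.

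Consider the tasks on one pair of agents, with intervals $I_l$ and truth sets $\mathcal{B}_l$. Call a set of them \emph{compatible} if their truth sets have a common point. Define the following families of nonempty sets of always tasks, where $d$ is any eventually task on the pair:
\begin{align*}
\mathfrak{L}&=\{L\mid \textstyle\bigcap_{l\in L}I_l\ne\emptyset\},\\
\mathfrak{C}(d)&=\{C\mid I_d\subseteq\textstyle\bigcup_{l\in C}I_l,\ I_l\cap I_d\ne\emptyset\ \forall l\in C\},\\
\mathfrak{D}(d)&=\{D\mid I_d\subseteq\textstyle\bigcap_{l\in D}I_l\}.
\end{align*}

\begin{definition}\label{def:conflicts}
The pair has a conflict of
\begin{itemize}
\item \emph{type 1} if some $L\in\mathfrak{L}$ is incompatible;
\item \emph{type 2} if, for some $d$ and $C\in\mathfrak{C}(d)$, every set $\{d,l\}$ with $l\in C$ is incompatible;
\item \emph{type 3} if $\{d\}\cup D$ is incompatible for some $d$ and $D\in\mathfrak{D}(d)$.
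\end{itemize}
Next take a cycle of the task graph and one task on each edge, oriented along the cycle. Suppose no choice of one point from each truth set sums to $\vec{0}$. This is a conflict of
\begin{itemize}
\item \emph{type 4} if all are always tasks and their intervals have a common point;
\item \emph{type 5} if exactly one is an eventually task and its interval lies in all the other intervals.
\end{itemize}
\end{definition}

\begin{assumption}\label{as:free}
$\psi$ has no conflict of types 1--5.
\end{assumption}

\section{Task Decomposition}\label{sec:decomp}
The constraints below are those of \cite[Sec.~V]{source} with the block matrices multiplied out; the Appendix gives the correspondence.

\subsection{Adding inequalities along a path}
For an always task $\varphi^k$ put $T_k=I_k$. For an eventually task fix any $\bar t_k\in I_k$ and put $T_k=[\bar t_k,\bar t_k]$. For $(r,s)\in\pi_k$, the \emph{new task} $\bar\varphi^k_{rs}$ on $(r,s)$ has the operator of $\varphi^k$, the interval $T_k$, and the truth set $\mathcal{P}(A_k,\vec{c}^k_{rs},\alpha^k_{rs}\vec{z}_k)$. Its parameters are a centre $\vec{c}^k_{rs}\in\mathbb{R}^n$ and a scale $\alpha^k_{rs}\ge0$. For either operator, it is satisfied exactly when
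\begin{equation}\label{eq:child}
A_k\bigl(\vec{e}_{rs}(t)-\vec{c}^k_{rs}\bigr)\le\alpha^k_{rs}\vec{z}_k\qquad\forall t\in T_k.
\end{equation}
The global task $\bar\psi$ is the conjunction of the retained tasks and the new tasks. With
\[
\bar{\vec{c}}_k=\sum_{(r,s)\in\pi_k}\vec{c}^k_{rs},\qquad \bar\alpha_k=\sum_{(r,s)\in\pi_k}\alpha^k_{rs},
\]
the \emph{shared constraint} for $\varphi^k$ is
\begin{equation}\label{eq:shared}
A_k(\bar{\vec{c}}_k+\bar\alpha_k\vec{v}-\vec{c}_k)\le\vec{z}_k\qquad\forall\vec{v}\in V_k.
\end{equation}

\begin{lemma}\label{lem:implies}
If \eqref{eq:shared} holds, every signal satisfying $\bar\varphi^k_{rs}$ for all $(r,s)\in\pi_k$ satisfies $\varphi^k$.
\end{lemma}
\begin{proof}
Fix $t\in T_k$. Adding \eqref{eq:child} along the path and using \eqref{eq:telescope} gives
\[
A_k(\vec{e}_{ij}(t)-\bar{\vec{c}}_k)\le\bar\alpha_k\vec{z}_k.
\]
Let $\vec{w}^T$ be row $p$ of $A_k$. Proposition~\ref{prop:vertex} gives $\vec{v}\in V_k$ with $\vec{w}^T(\vec{e}_{ij}(t)-\bar{\vec{c}}_k)\le\bar\alpha_k\vec{w}^T\vec{v}$. Together with \eqref{eq:shared}, this yields
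\begin{equation}\label{eq:key}
\vec{w}^T(\vec{e}_{ij}(t)-\vec{c}_k)\le\vec{w}^T(\bar{\vec{c}}_k+\bar\alpha_k\vec{v}-\vec{c}_k)\le\vec{z}_k[p].
\end{equation}
As $p$ was arbitrary, $\vec{e}_{ij}(t)$ lies in the truth set of $\varphi^k$ for every $t\in T_k$. By the choice of $T_k$, the task $\varphi^k$ holds.
\end{proof}

\subsection{Excluding conflicting conjunctions}
For an edge $(r,s)\in\mathcal{E}_\pi$, form the families of Section~\ref{sec:conflicts} from all tasks of $\bar\psi$ on that edge. They depend only on the operators and intervals. Let $\mathfrak{Q}_{rs}$ consist of
\begin{itemize}
\item the inclusion-maximal members of $\mathfrak{L}$;
\item the sets $\{d\}\cup D$ with $D$ maximal in $\mathfrak{D}(d)$;
\item for each $d$ and each minimal $C\in\mathfrak{C}(d)$, one or more of the sets $\{d,l\}$ with $l\in C$.
\end{itemize}
The last item allows one such set per cover, as in \cite[Prop.~7]{source}, or all of them. Each $Q\in\mathfrak{Q}_{rs}$ has an auxiliary variable $\vec{\xi}_Q\in\mathbb{R}^n$, subject to
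\begin{equation}\label{eq:witness}
\vec{\xi}_Q\in\mathcal{B}_l\qquad\forall Q\in\mathfrak{Q}_{rs},\ \forall l\in Q.
\end{equation}
Each membership is a linear inequality $A(\pm\vec{\xi}_Q-\vec{c})\le\alpha\vec{z}$ in the data of task $l$, with the sign given by its orientation. For a retained task, $\vec{c}$ is fixed and $\alpha=1$.

\begin{lemma}\label{lem:conflicts}
If \eqref{eq:witness} holds, the edge $(r,s)$ has no conflict of types 1--3.
\end{lemma}
\begin{proof}
The point $\vec{\xi}_Q$ shows that every subset of a set $Q\in\mathfrak{Q}_{rs}$ is compatible. Each $L\in\mathfrak{L}$, and each $\{d\}\cup D$ with $D\in\mathfrak{D}(d)$, is such a subset: enlarge $L$ or $D$ to a maximal one. This excludes types 1 and 3. Each $C\in\mathfrak{C}(d)$ contains a minimal member of $\mathfrak{C}(d)$, and hence some $l$ with $\{d,l\}\in\mathfrak{Q}_{rs}$. This excludes type 2.
\end{proof}

\subsection{Ensuring communication consistency}
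The \emph{range constraint} for a new task is
\begin{equation}\label{eq:range}
\|S(\vec{c}^k_{rs}+\alpha^k_{rs}\vec{v})\|\le r_c\qquad\forall\vec{v}\in V_k.
\end{equation}

\begin{lemma}\label{lem:range}
If \eqref{eq:range} holds, $\bar\varphi^k_{rs}$ is communication consistent.
\end{lemma}
\begin{proof}
The edge $(r,s)$ is in $\mathcal{E}_c$. Pick any $\vec{v}\in V_k$. The point $\vec{c}^k_{rs}+\alpha^k_{rs}\vec{v}$ is in the truth set, because $\alpha^k_{rs}A_k\vec{v}\le\alpha^k_{rs}\vec{z}_k$, and it is within range by \eqref{eq:range}.
\end{proof}

\begin{remark}
The proof of \cite[Prop.~9]{source} shows that the whole truth set is within range. The theorem does not need this, but it also follows from Proposition~\ref{prop:vertex}. For $\vec{e}$ in the truth set and any unit vector $\vec{u}$, take $\vec{y}=\vec{e}-\vec{c}^k_{rs}$ and $\vec{w}=S^T\vec{u}$. Then $\vec{u}^TS\vec{e}\le\vec{u}^TS(\vec{c}^k_{rs}+\alpha^k_{rs}\vec{v})\le r_c$ for some $\vec{v}\in V_k$, so $\|S\vec{e}\|\le r_c$.
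\end{remark}

\section{Parameters optimization}\label{sec:opt}
\subsection{The centralized program}
The convex program of \cite{source} has as variables the centres $\vec{c}^k_{rs}$, the scales $\alpha^k_{rs}\ge0$ and the points $\vec{\xi}_Q$:
\begin{equation}\label{eq:program}
\begin{aligned}
\max\ &\textstyle\sum_{k\in\mathcal{K}}\bar\alpha_k\\
\text{s.t. }&\eqref{eq:shared}\text{ for all }k\in\mathcal{K},\\
&\eqref{eq:witness}\text{ for all }(r,s)\in\mathcal{E}_\pi,\\
&\eqref{eq:range}\text{ for all }k\in\mathcal{K},\ (r,s)\in\pi_k.
\end{aligned}
\end{equation}
It also has norm bounds on the variables of each edge, which make the domain compact. Neither these bounds nor the objective enter the proof.

\subsection{The decentralized solution and the main result}
In \cite[Alg.~1]{source}, the edges of $\mathcal{E}_\pi$ solve \eqref{eq:program} by the method of Notarnicola and Notarstefano \cite{rsdd}. That the program is feasible and has been solved in this way is a hypothesis of \cite[Thm.~1]{source}. Since a solution is a feasible point, the following statement contains that theorem.

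\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:tree}--\ref{as:free} hold. Build $\bar\psi$ from any feasible point of \eqref{eq:program}, for instance a solution computed by the decentralized algorithm. Then
\begin{itemize}
\item[(a)] $\mathcal{G}_{\bar\psi}$ is communication consistent;
\item[(b)] $\bar\psi$ has no conflict of types 1--5;
\item[(c)] $\vec{x}\models\bar\psi$ implies $\vec{x}\models\psi$, for every signal $\vec{x}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:range} covers the new tasks, and Assumption~\ref{as:retained} the retained ones.

(b) All collaborative tasks of $\bar\psi$ lie on the tree $\mathcal{G}_c$, so there is no cycle to carry a conflict of type 4 or 5. Lemma~\ref{lem:conflicts} excludes types 1--3 on $\mathcal{E}_\pi$. Every other tree edge has the same tasks as in $\psi$, so Assumption~\ref{as:free} applies.

(c) Each conjunct of $\psi$ is either retained in $\bar\psi$ or implied by it through Lemma~\ref{lem:implies}.
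\end{proof}

\subsection{Computational aspects}
The proof is now complete. Two consequences can be read from \eqref{eq:key}.

The first concerns stopping the algorithm early. Let $\vec{\chi}_{rs}$ collect the variables of one edge. Let $\vec{g}_{rs}(\vec{\chi}_{rs})$ have one block for each $k\in\mathcal{K}$ and $\vec{v}\in V_k$, equal to
\[
A_k(\vec{c}^k_{rs}+\alpha^k_{rs}\vec{v})-(A_k\vec{c}_k+\vec{z}_k)/|\pi_k|
\]
if $\pi_k$ uses the edge, and to zero otherwise. The shared constraints then read $\sum_{\mathcal{E}_\pi}\vec{g}_{rs}\le\vec{0}$. In each iteration, an edge enforces its own constraints exactly, including \eqref{eq:witness} and \eqref{eq:range}, together with
\begin{equation}\label{eq:local}
\vec{g}_{rs}(\vec{\chi}_{rs})+\sum_{(r',s')}(\vec{\lambda}_{rs,r's'}-\vec{\lambda}_{r's',rs})\le\rho_{rs}\vec{1}.
\end{equation}
Here the sum runs over the adjacent edges in $\mathcal{E}_\pi$, the vectors $\vec{\lambda}$ are exchanged between them, and $\rho_{rs}\ge0$ is a penalty.

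\begin{corollary}\label{cor:early}
Let Assumptions~\ref{as:tree}--\ref{as:free} hold. Build $\bar\psi$ from any iterate of the algorithm, and put $\delta=\sum_{\mathcal{E}_\pi}\rho_{rs}$. Then (a) and (b) hold, and (c) holds when each $\vec{z}_k$, $k\in\mathcal{K}$, is replaced in $\psi$ by $\vec{z}_k+\delta\vec{1}$.
\end{corollary}
\begin{proof}
Add \eqref{eq:local} over the edges. The vectors $\vec{\lambda}$ cancel, leaving \eqref{eq:shared} with right-hand side $\vec{z}_k+\delta\vec{1}$. That constraint was used only in the last inequality of \eqref{eq:key}.
\end{proof}
In particular, an iterate with zero penalties already solves Problem~\ref{prob}. Sufficient conditions for convergence of the algorithm are given in \cite[Thm.~II.6]{rsdd} and are not used here.

The second consequence is that one vertex per row suffices. Put $\hat{\vec{z}}_k[p]=\max_{\vec{v}\in V_k}(A_k\vec{v})[p]$. Since $\bar\alpha_k\ge0$, maximizing each row over $\vec{v}$ shows that \eqref{eq:shared} is equivalent to
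\begin{equation}\label{eq:reduced}
A_k(\bar{\vec{c}}_k-\vec{c}_k)+\bar\alpha_k\hat{\vec{z}}_k\le\vec{z}_k.
\end{equation}
If $A_k$ has $m_k$ rows, this replaces $m_k|V_k|$ inequalities by $m_k$ without changing the feasible set. For each decomposed octagonal task in \cite[Sec.~VII]{source}, the count falls from 64 to 8.

\section{Example}\label{sec:example}
Take $n=1$, $S=1$, $r_c=3$, the tree with edges $(1,2)$ and $(2,3)$, and
\[
\psi=F_{[1,1]}(e_{12}\in[0,1])\wedge F_{[0,2]}(e_{13}\in[0,1]).
\]
Assumptions~\ref{as:tree}--\ref{as:free} hold, and the zero signal satisfies $\psi$. Write $[0,1]=\mathcal{P}(A,0,\vec{z})$ with $A=[1,-1]^T$ and $\vec{z}=[1,0]^T$. Decompose the second task at $\bar t=1$, with large norm bounds. There are no always tasks, so \eqref{eq:witness} is void, and \eqref{eq:reduced} reads $\bar c\ge0$, $\bar c+\bar\alpha\le1$. Consider three values of $(c_{12},\alpha_{12},c_{23},\alpha_{23})$.

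The point $(0,\frac12,0,\frac12)$ is optimal. It asks for $e_{12}(1)$ and $e_{23}(1)$ in $[0,\frac12]$, and adding gives $e_{13}(1)\in[0,1]$.

The point $(2,\frac12,-2,\frac12)$ is also optimal. It asks for $e_{12}(1)\in[2,\frac52]$, which contradicts the retained task. Thus a task can be unsatisfiable without any conflict of types 1--5, and conclusion (b) cannot be strengthened to satisfiability of $\bar\psi$.

The point $(0,-1,0,2)$ meets \eqref{eq:shared} and \eqref{eq:range}, but gives an empty truth set on $(1,2)$. Scales must therefore be nonnegative for (a) to hold.

\section{Conclusions}\label{sec:concl}
The decomposition theorem of \cite{source} follows from a sum of inequalities along each path, one point in each new truth set, and the common points that the program itself supplies. The argument covers polytopic truth sets and communication trees. Guaranteeing that the new task is satisfiable would require further constraints.

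\appendix[The constraints in matrix form]
In \cite{source}, a centre and a scale are stacked into a vector $\vec{\eta}$, and each vertex $\vec{v}$ gives a matrix $G=[I_n\mid\vec{v}]$. Thus $G\vec{\eta}=\vec{c}+\alpha\vec{v}$ and $[A\mid\vec{z}]\vec{\eta}=A\vec{c}+\alpha\vec{z}$. The three constraints there translate as follows.

The block of the shared constraint belonging to $\vec{v}$ is
\[
\sum_{(r,s)\in\pi_k}\Bigl(A_kG\vec{\eta}^k_{rs}-\frac{A_k\vec{c}_k+\vec{z}_k}{|\pi_k|}\Bigr)\le\vec{0},
\]
which is \eqref{eq:shared}. The intersection constraint $A\vec{\xi}-[A\mid\vec{z}]\vec{\eta}\le\vec{0}$ says $A(\vec{\xi}-\vec{c})\le\alpha\vec{z}$, which is \eqref{eq:witness}. The quadratic constraint $\vec{\eta}^TG^TS^TSG\vec{\eta}\le r_c^2$ is the square of \eqref{eq:range}.

The display of the program in \cite[Sec.~VI-A]{source} has two sign misprints: a plus in the intersection constraint and a reversed inequality in the shared one. We follow the signs derived in \cite[Sec.~V]{source}, on which the proof there relies. The display also leaves implicit that scales are nonnegative, as required in \cite[Def.~3 and Prop.~3]{source}.

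\end{document}
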